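\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\supO}{\sup\mathcal{O}}
\newcommand{\lk}[1]{\langle #1\rangle}

\title{\bf A Short Proof of the Permissiveness Theorem for Partially
Observed Multi-Agent Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor for many similar agents can be computed on a small template and
pulled back along a relabeling of events. Liu, Komenda, and Li showed that this
scalable supervisor permits everything that the monolithic, relatively
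observable one does. Their hypotheses are two observation consistency
conditions, normality of the prefix-closed specification under the relabeling,
and inclusion of the template in the relabeled plant. We prove this theorem,
under the same hypotheses, by one short lemma about the plant and a chain of
three language inclusions. A second chain gives their safety theorem for the
supervisor confined to the template language, a restriction that the original
proof uses tacitly. A two-agent example shows that safety can fail without this
confinement and that the permissiveness theorem can fail with it.
\end{abstract}

\section{Introduction}

Production lines and vehicle fleets typically contain many copies of a few kinds
of components, and the number of copies changes during operation. When such a
plant is modeled as a discrete-event system (DES), one wants a supervisor whose
design does not depend on this number.

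Systems of similar agents were studied by Rohloff and Lafortune \cite{RL06}.
Liu, Cai, and Li \cite{LCL19} synthesized a supervisor on a relabeled template
under complete observation. Liu, Komenda, and Li \cite{LKL21} treated partial
observation by means of relative observability \cite{CZW15}. Their main result
\cite[Theorem~7]{LKL21} concerns maximal permissiveness and rests on two
conditions, called ROC and LROC. It is accompanied by a safety theorem and a
theorem on observability \cite[Theorems~2 and~11]{LKL21}. Numbers refer to the
arXiv version throughout.

The closest earlier argument is that of Komenda and Masopust
\cite[Theorem~13]{KM20} for hierarchical control. Like \cite{LKL21}, it shows
that the image of the supremal language is relatively observable. Masopust
\cite{M26a,M26b} has recently determined the complexity of checking ROC and
LROC. We know of no proof of the permissiveness theorem other than the original
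one. That proof passes through a third supremal language, computed for the whole
relabeled plant, and through antimonotonicity in the plant. It then carries the
specification and the supervisor through a case analysis on strings.

This note simplifies the treatment in three respects. Firstly, the third
supremal language and the comparison of suprema disappear. The only argument on
strings is a lemma that involves neither specification nor supervisor, and the
theorem follows from it in one line. Secondly, safety follows from a similar
line and yields the observability theorem as a corollary, so the two
transitivity lemmas of \cite{LKL21} are not needed. Finally, the calculations
show which supervisor each result is about. For safety the template supervisor
must be confined to the template language, and for observability the relabeled
specification must lie in that language. Both inclusions are implicit in the
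original proofs, and we show that neither can be omitted.

The original proof is already elementary, and what we gain is economy. We keep
the plan of testing the image of the supremal language, and the witness in
Lemma~\ref{lem:lift} is chosen as in \cite{LKL21}. Our operator $\lk{\cdot}$
comes from the projection of all events but the last, used by Rudie and Wonham
\cite{RW90} and by Kumar and Shayman \cite{KS98}. Relative observability was
written as a language inclusion by Cai, Zhang, and Wonham
\cite[Proposition~1]{CZW16}. None of these results is assumed below.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:safe} describes the
supervisors and proves safety. Section~\ref{sec:max} proves the main theorem,
independently of safety. Section~\ref{sec:hyp} examines the hypotheses, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ and $T=T_o\,\dot\cup\,T_{uo}$ be
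finite alphabets, each split into observable and unobservable events. The
projections $P:\Sigma^*\to\Sigma_o^*$ and $P_R:T^*\to T_o^*$ erase the
unobservable events. A \emph{relabeling} is a surjection $R:\Sigma\to T$ with
$R(\Sigma_o)=T_o$ and $R(\Sigma_{uo})=T_{uo}$, applied to strings letter by
letter. Thus $P_RR=RP$.

For $X\subseteq\Sigma^*$ put
\[
 \lk{X}=\{s'b \mid s,s'\in\Sigma^*,\ b\in\Sigma,\ sb\in X,\ P(s')=P(s)\},
\]
and use the same notation over $T$, with $P_R$ in place of $P$. This operator
commutes with unions and is therefore monotone. From $P_RR=RP$ we get
\begin{equation}\label{eq:push}
 R(\lk{X})\subseteq\lk{R(X)}.
\end{equation}

A language $K$ is \emph{$C$-observable with respect to $L$} if $sb\in K$,
$s'\in C$, $s'b\in L$, and $P(s)=P(s')$ together imply $s'b\in K$, for all
strings $s,s'$ and events $b$. In our notation this reads
\begin{equation}\label{eq:ro}
 \lk{K}\cap C\Sigma\cap L\subseteq K.
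\end{equation}
A prefix-closed $K$ is \emph{observable} if it is $K$-observable. Following
\cite{LKL21}, we let $\supO(C,L)$ be the union of all $K\subseteq C$ that satisfy
\eqref{eq:ro}. Since $\lk{\cdot}$ commutes with unions, $\supO(C,L)$ satisfies
\eqref{eq:ro} as well.

\begin{remark}\label{rem:closed}
One may admit only prefix-closed $K$ in this union, so that the supremum is a
generated language. Sections~\ref{sec:safe} and~\ref{sec:max} hold verbatim under
either convention. Indeed, the candidates tested there are built from suprema and
generated languages by $R$, $R^{-1}$, and intersection, and these operations
preserve prefix-closedness.
\end{remark}

\section{The Scalable Supervisor and Its Safety}\label{sec:safe}

In \cite{LKL21} the plant $\mathbf G$ over $\Sigma$ is the synchronous product of
several groups of agents. The template $\mathbf M$ over $T$ is obtained by
composing a fixed number of agents in each group, relabeling, and composing the
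results. Our proofs use only that the generated languages
\[
 L=L(\mathbf G),\qquad M=L(\mathbf M)
\]
are prefix-closed. For a specification $E\subseteq\Sigma^*$ write $C=E\cap L$ and
$F=R(E)$. The assumptions of \cite{LKL21} on $E$ are these.

\smallskip
\noindent(A1) $E$ is prefix-closed.

\noindent(A2) $E$ is $(\mathbf G,R)$-normal, that is, $R^{-1}(F)\cap L\subseteq E$.
\smallskip

The languages of the monolithic supervisor $\mathbf{SUP}_o$ and of the template
supervisor $\mathbf{RSUP}_o$ are, respectively,
\[
 S=\supO(C,L),\qquad U=\supO(F,M).
\]
The \emph{scalable supervisor} $\mathbf{SSUP}_o$ has the language $R^{-1}(U)$.

Since $F$ need not lie in $M$, neither need $U$. We call $V=U\cap M$ the
\emph{confined} template supervisor. By \eqref{eq:ro} for $U$,
\begin{equation}\label{eq:V}
 \lk{V}\cap FT\cap M\subseteq U\cap M=V.
\end{equation}
If $F\subseteq M$, then $V=U$. The proof of \cite[Theorem~2]{LKL21} applies a
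transitivity lemma that requires the template supervisor to lie in $M$. We
therefore state safety for $V$.

\begin{theorem}[Safety]\label{thm:safe}
Assume (A2), and let $M$ be $R(C)$-observable with respect to $R(L)$. Then
$R^{-1}(V)\cap L\subseteq S$.
\end{theorem}

\begin{proof}
Let $X=R^{-1}(V)\cap L$. By (A2), $X\subseteq C$. Moreover,
\[
 R(\lk{X}\cap C\Sigma\cap L)
 \subseteq \lk{V}\cap R(C)T\cap R(L)
 \subseteq \lk{V}\cap FT\cap M
 \subseteq V.
\]
The first inclusion follows from \eqref{eq:push}. The second follows from the
hypothesis on $M$, since $V\subseteq M$ and $R(C)\subseteq F$. The third is
\eqref{eq:V}. Hence $X$ satisfies \eqref{eq:ro}, and $X\subseteq S$.
\end{proof}

The next example shows that $V$ cannot be replaced by $U$.

\begin{example}\label{ex:two}
Take two machines. Machine $j\in\{1,2\}$ starts by an observable event $a_j$ and
may then repeat an unobservable event $u_j$, so it generates
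$\{\eps\}\cup a_ju_j^*$. Let $R(a_j)=a$ and $R(u_j)=u$, and build the template
from one machine. Then
\[
 M=\{\eps\}\cup au^*,\qquad R(L)=M\cup au^*au^*.
\]
Since $\lk{M}\cap R(L)=au^*\subseteq M$, the language $M$ is $D$-observable with
respect to $R(L)$ for every $D$.

Let $E=R^{-1}(M\cup\{aa\})\cap L$. Then (A1) and (A2) hold, $C=E$, and
$F=M\cup\{aa\}$. From $M\subseteq F$ we get $U=F$, and so
$a_1a_2\in R^{-1}(U)\cap L$. However, $a_1u_1\in C$, $P(a_1u_1)=P(a_1)$, and
$a_1u_1a_2\in L\setminus C$. Therefore $a_1a_2\notin S$.
\end{example}

\section{Maximal Permissiveness}\label{sec:max}

For the inclusion in the other direction we recall the two conditions of
\cite{LKL21}.

\begin{definition}[ROC]
\emph{Relabeling observation consistency} holds if, whenever $w\in L$ and
$t\in R(L)$ satisfy $P_R(t)=P_R(R(w))$, some $w'\in L$ has $R(w')=t$ and
$P(w')=P(w)$.
\end{definition}

\begin{definition}[LROC]
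\emph{Local relabeling observation consistency} holds if $sb,s'b'\in L$ implies
$s'b\in L$ whenever $P(s)=P(s')$ and the events $b,b'\in\Sigma_{uo}$ satisfy
$R(b)=R(b')$.
\end{definition}

They are needed only for the following converse to \eqref{eq:push}.

\begin{lemma}\label{lem:lift}
If ROC and LROC hold and $M\subseteq R(L)$, then
\begin{equation}\label{eq:lift}
 \lk{R(X)}\cap M\subseteq R(\lk{X}\cap L)\qquad\text{for all }X\subseteq L.
\end{equation}
\end{lemma}

\begin{proof}
A string on the left has the form $tR(b)$, where $sb\in X$ and
$P_R(t)=P_R(R(s))$. By ROC it is the image of some $s'b'\in L$ with
$P(s'b')=P(sb)$. As $R(b')=R(b)$, the events $b,b'$ are both observable or both
unobservable, so $P(s')=P(s)$. Also $s'b\in L$: in the first case because $b'=b$,
and in the second by LROC. Thus $s'b\in\lk{X}\cap L$, and its image is $tR(b)$.
\end{proof}

We can now prove the main theorem \cite[Theorem~7]{LKL21}. Its hypothesis (A1) is
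not needed.

\begin{theorem}[Maximal permissiveness]\label{thm:max}
Assume ROC, LROC, (A2), and $M\subseteq R(L)$. Then
$S\subseteq R^{-1}(U)\cap L$, that is,
\[
 L(\mathbf{SUP}_o)\subseteq L(\mathbf{SSUP}_o)\cap L(\mathbf G).
\]
\end{theorem}

\begin{proof}
We have
\[
 \lk{R(S)}\cap FT\cap M
 \subseteq R(\lk{S}\cap L)\cap FT
 \subseteq R(\lk{S}\cap C\Sigma\cap L)
 \subseteq R(S).
\]
The first inclusion is \eqref{eq:lift}. The second holds because $sb\in L$ and
$R(s)\in F$ give $s\in C$ by (A2). The third is \eqref{eq:ro} for $S$. So
$R(S)\subseteq F$ is $F$-observable with respect to $M$, whence $R(S)\subseteq U$.
\end{proof}

Together, the two theorems determine the behavior of the confined supervisor.

\begin{corollary}\label{cor:exact}
Under the hypotheses of both Theorems~\ref{thm:safe} and~\ref{thm:max},
\[
 R^{-1}(V)\cap L=S\cap R^{-1}(M).
\]
In particular, $R^{-1}(V)\cap L=S$ if and only if $R(S)\subseteq M$.
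\end{corollary}

\begin{proof}
Intersect $R^{-1}(V)\cap L\subseteq S\subseteq R^{-1}(U)\cap L$ with $R^{-1}(M)$.
Both outer terms become $R^{-1}(V)\cap L$.
\end{proof}

\subsection{From template observability to plant observability}

We next obtain \cite[Theorem~11]{LKL21}, under the standing assumption (A1) of
that paper. The inclusion $F\subseteq M$, which its proof needs in order to apply
transitivity, is made explicit.

\begin{corollary}\label{cor:obs}
Assume (A1), (A2), and $F\subseteq M$. If $F$ is observable with respect to $M$,
and $M$ is observable with respect to $R(L)$, then $C$ is observable with respect
to $L$.
\end{corollary}

\begin{proof}
Here $U=V=F$. Since $R(C)\subseteq M$, observability of $M$ implies its
$R(C)$-observability. Theorem~\ref{thm:safe} gives
$C\subseteq R^{-1}(F)\cap L\subseteq S$. Hence $C=S$, which is $C$-observable.
\end{proof}

\section{On the Hypotheses}\label{sec:hyp}

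We first return to the two machines, to see that the distinction between $U$ and
$V$ matters in Section~\ref{sec:max} too.

\begin{example}
The plant of Example~\ref{ex:two} satisfies LROC, because $u_j$ can follow
$s\in L$ exactly when $a_j$ occurs in $P(s)$. It also satisfies ROC. Its
observations are $\eps$, $a_i$, and $a_ia_j$ with $i\ne j$. The matching strings
of $R(L)$ are $\eps$, $au^m$, and $au^mau^n$, with witnesses $\eps$, $a_iu_i^m$,
and $a_iu_i^ma_ju_i^n$.

For $E=L$ we get $S=L$ and $V=M$, so $a_1a_2\in S\setminus R^{-1}(V)$. Thus
Theorem~\ref{thm:max} fails with $V$ in place of $U$.

For the specification of Example~\ref{ex:two}, all hypotheses of
Corollary~\ref{cor:obs} hold except $F\subseteq M$. Its conclusion fails, since
$a_1a_2\in C\setminus S$.
\end{example}

The proof of Theorem~\ref{thm:max} uses only (A2) and \eqref{eq:lift}. When
prefix-closedness is required neither of specifications nor of sublanguages,
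\eqref{eq:lift} is exactly what the theorem needs.

\begin{proposition}
Let the suprema range over all sublanguages, prefix-closed or not. Then
\eqref{eq:lift} holds if and only if $R(S)\subseteq U$ for every
$E\subseteq\Sigma^*$ that satisfies (A2).
\end{proposition}

\begin{proof}
Sufficiency was shown above. Suppose that \eqref{eq:lift} fails. Both of its sides
commute with unions, so it fails for some $X=\{w\}$, necessarily with $w\ne\eps$.
Put $K=\lk{\{w\}}\cap L$ and choose $t\in\lk{\{R(w)\}}\cap M$ outside $R(K)$.

The specification $E=R^{-1}(T^*\setminus\{t\})$ satisfies (A2), and
$F=T^*\setminus\{t\}$. We have $w\in K\subseteq C$ and $\lk{K}\cap L\subseteq K$,
so $w\in S$. If $R(w)$ were in $U$, we would get
$t\in\lk{U}\cap FT\cap M\subseteq U\subseteq F$, which is false.
\end{proof}

We neither use nor reprove the tests for the hypotheses proposed in
\cite[Section~5]{LKL21}. In particular, ROC remains an assumption. Masopust
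\cite{M26a} has shown that it does not follow from disjointness of the agents'
alphabets, contrary to a claim made there.

\section{Conclusion}\label{sec:con}

Under ROC, LROC, normality of the specification, and inclusion of the template in
the relabeled plant, the permissiveness theorem of Liu, Komenda, and Li follows
from one lifting lemma and three inclusions. When the template is relatively
observable in the relabeled plant and the specification is normal, three more
inclusions give safety of the confined supervisor. Under both sets of hypotheses,
that supervisor permits exactly the strings of the monolithic solution whose
relabelings the template can generate. As in \cite{LKL21}, controllability and
nonblockingness have not been considered.

\end{document}
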